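\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ltwo}{\mathcal{L}^2}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\hp}{h_{pca}}
\newcommand{\hr}{h_{reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mse}{E\bigl[\{\hat g(x)-g(x)\}^2\mid\mathscr{X}\bigr]}

\title{A Short Proof of the Convergence Rate for Functional Regression
on a Manifold with Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the rates of Lin and Yao for local linear regression
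with a contaminated functional predictor from an unknown $d$-dimensional
manifold. As in their theorems, the estimator uses the correct dimension, the
predictor density is bounded above and below, the regression functional has a
bounded second derivative, and every $L^p$ norm of the contamination is
$O(m^{-\beta})$, where $m$ is the sampling rate. Suppose that both bandwidths
tend to zero, exceed $m^{-\beta}$ by a polynomial factor, and are of larger
order than $n^{-1/d}$. Then the conditional mean squared error at regression
bandwidth $h$ is $O_P\{h^4+m^{-2\beta}h^{-2\epsilon}+(nh^d)^{-1}\}$ for every
$\epsilon>0$. This one bound implies their interior and boundary bounds, and
reduces the two contamination terms by factors of $h^2$ and $h^4$. The proof is
short because it needs no rate of convergence for the estimated tangent space.
\end{abstract}

\section{Introduction}

Predicting a scalar from a curve is a basic problem of functional data analysis
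\citep{RS05}. Nonparametric methods for it \citep{FV06} avoid assumptions on the
form of the regression functional, but on a general function space they
converge more slowly than any power of the sample size \citep{Mas12}. Faster
rates become possible when the curves lie on a low-dimensional manifold, a
structure considered for functional data by \citet{CM12}.

\citet{LY21} studied the model
\begin{equation}\label{eq:model}
Y=g(X)+\varepsilon ,
\end{equation}
in which $X$ lies on an unknown $d$-dimensional submanifold $\M$ of $\Ltwo(D)$,
with $D$ a compact interval, and only a reconstruction $\hat X$ of $X$ is
available. Their estimator is a local linear fit on a tangent space found by
local principal component analysis. Their main result, Theorem~2, gives a
polynomial rate at interior points, and their Theorem~3 gives a slower one near
the boundary. As their article describes it, the proof compares the contaminated
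neighborhood of a point with the true one, expands the estimated eigenfunctions
into tangential and normal errors, and then examines the second-order behavior
of the fit in the interior and at the boundary. We know of no other proof.

Regression on manifolds in Euclidean space has a longer history. \citet{BL07}
showed that local linear regression adapts to the intrinsic dimension, and
remarked that perturbations smaller than the bandwidth should be harmless.
\citet{ABT11} used estimated tangent spaces for regularization. \citet{CW13}
introduced the fit on an estimated tangent space, and derived its leading bias
and variance for noiseless predictors. Rates for tangent spaces are given by
\citet{SW12} and \citet{AL19}. More recently, \citet{WDM25} treated covariates
near a manifold when the response depends on the observed covariate, and
\citet{WM26} analyzed local affine fits in estimated frames for predictors that
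fill a tube. These papers do not cover the contaminated model
\eqref{eq:model}.

Several of our ingredients come from earlier work. Bounding a local polynomial
estimator through its reproducing weights and the least eigenvalue of its design
matrix is classical \citep[Section~1.6]{Tsy09}; \citet{WDM25} use it near a
manifold. That an approximate tangent plane serves as a chart without loss of
approximation order underlies the moving least-squares method of \citet{SAL21}.
Our eigenfunction estimate is an elementary case of the residual bound of
\citet{DK70}. The forms needed here are all proved below.

This article makes three contributions. First, we reduce the theorems of Lin and
Yao to two estimates for a local sample, a first-moment upper bound and a lower
bound on a quadratic form. The same pair serves both the principal component
step and the regression step. The key point is that the gradient of $g$ can be
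\emph{lifted} to the estimated tangent space, so that a tilt of this space
changes only the constant in the bias bound. Neighborhood comparisons,
eigenfunction expansions and a separate boundary analysis are then unnecessary.
Second, under their assumptions the argument gives a smaller contamination term,
which is the same in the interior and at the boundary. Finally, it is
self-contained. Beyond local coordinates, it uses only Taylor's formula, the
Markov, Chebyshev and Cauchy--Schwarz inequalities, and the min--max principle.
Like the original theorems, ours concern the estimator with the correct
dimension and with deterministic bandwidths above the contamination level.

\section{Estimation on the Manifold}

\subsection{Step I: Reconstruction of the Predictors}

Each curve $X_i$ is measured with noise at about $m=m_n\geq1$ points, and a
smoother turns these measurements into $\hat X_i\in\Ltwo(D)$. The choice of
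smoother matters only through assumption (B3) below. We write $\|\cdot\|$ and
$\ip{\cdot}{\cdot}$ for the norm and inner product of $\Ltwo(D)$.

\subsection{Step II: Estimation of the Tangent Space}

Given $x\in\M$, form the empirical covariance operator of those $\hat X_i$ with
$\|\hat X_i-x\|<\hp$, centered at their mean. Let
$\hat\varphi_1,\ldots,\hat\varphi_d$ be orthonormal eigenfunctions for its $d$
largest eigenvalues. Their span $\hat\T$ estimates the tangent space
$\T=T_x\M$.

Lin and Yao use an estimate $\hat d$ in this step, and state their regression
theorems on the event $\hat d=d$. We accordingly use $d$ itself. On that event
the two estimators and their conditional risks coincide, so our bounds also hold
for any consistent $\hat d$ computed from the $\hat X_i$. We do not study their
$\hat d$; Remark~\ref{rem:dim} gives a consistent alternative.

\subsection{Step III: The Local Linear Fit}

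The estimate $\hat g(x)$ is the intercept $a$ in the minimizer of
\begin{equation}\label{eq:fit}
\sum_{i=1}^n K\biggl(\frac{\|\hat X_i-x\|}{\hr}\biggr)
\biggl(Y_i-a-\sum_{k=1}^d\theta_k\ip{\hat\varphi_k}{\hat X_i-x}\biggr)^2 .
\end{equation}
Lin and Yao write the coordinates as $\ip{\hat X_i}{\hat\varphi_k}$. We read
them with the origin at $x$, as in \citet{CW13}, since otherwise the intercept
would not be the fitted value at $x$. If Step II or \eqref{eq:fit} is
degenerate, we set $\hat g(x)=0$. The proofs show that this has probability
tending to zero.

\section{Theoretical Properties}

Let $\M$ be a smooth embedded submanifold, possibly with boundary or corners.
The point $x$ may depend on $n$, but stays in a fixed compact subset of $\M$.
The triples $(X_i,\hat X_i,\varepsilon_i)$ are independent and identically
distributed, and the law of $(X,\varepsilon)$ does not depend on $n$. The error
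$\varepsilon$ has mean zero and finite variance and is independent of
$(X,\hat X)$, and $E\{g(X)^2\}<\infty$. Lin and Yao adopt the manifold setup of
\citet{CW13}, in which $\M$ is compact; the conditions on $x$ and on
$E\{g(X)^2\}$ are then automatic. Put
$\mathscr{X}=\{(X_i,\hat X_i):i=1,\ldots,n\}$. The following assumptions are in
force throughout.
\begin{itemize}
\item[(A1)] The kernel $K$ is bounded and nonnegative, vanishes outside
$[-1,1]$, and is bounded away from zero on some interval $[r_1,r_2]$ with
$0<r_1<r_2<1$.
\item[(B1)] The density of $X$ with respect to the volume measure of $\M$ is
bounded away from zero and infinity.
\item[(B2)] The functional $g$ has a bounded second derivative on $\M$.
\item[(B3)] For some $\beta>0$ and every $p\geq1$,
$(E\|\hat X-X\|^p)^{1/p}\leq C_p m^{-\beta}$, where $C_p$ does not depend on
$n$.
\end{itemize}
The assumptions of Lin and Yao imply these. Their kernel is a differentiable
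symmetric density on $[-1,1]$, which gives (A1), and their conditional moment
bound gives (B3) on taking expectations.

Call a deterministic sequence of bandwidths $b=b_n$ \emph{admissible} if
\begin{equation}\label{eq:adm}
b\to0,\qquad nb^d\to\infty,\qquad
m^{-\beta}=O(b^{1+\gamma})\ \text{ for some }\gamma>0 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\T$, and $\Pi^\perp$ the projection
onto its orthogonal complement. We begin with the tangent space.

\begin{theorem}\label{thm:tangent}
Assume \textup{(A1)} and \textup{(B1)--(B3)}, and let $\hp$ be admissible. For
every $\epsilon>0$,
\[
\max_{k\leq d}\|\Pi^\perp\hat\varphi_k\|
=O_P\bigl(\hp+m^{-\beta}\hp^{-1-\epsilon}\bigr).
\]
In particular, with probability tending to one,
\begin{equation}\label{eq:trans}
\|\Pi\varphi\|\geq\|\varphi\|/2\qquad(\varphi\in\hat\T).
\end{equation}
\end{theorem}

Only \eqref{eq:trans} is used in the proof of the main result.

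\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(B1)--(B3)}, and let $\hp$ and $h=\hr$ be
admissible. For every $\epsilon>0$, at interior and boundary points alike,
\begin{equation}\label{eq:main}
\mse=O_P\biggl(h^4+\frac{1}{m^{2\beta}h^{2\epsilon}}+\frac{1}{nh^d}\biggr).
\end{equation}
If $h\asymp\max\{n^{-1/(d+4)},m^{-\beta/(2+\epsilon)}\}$, the right-hand side is
$O_P\{n^{-4/(d+4)}+m^{-4\beta/(2+\epsilon)}\}$.
\end{theorem}

Theorems~2 and~3 of Lin and Yao are the cases $s=3$ and $s=4$ of the following
corollary, for interior and boundary points respectively.

\begin{corollary}\label{cor:LY}
Assume \textup{(A1)} and \textup{(B1)--(B3)}. Suppose that
$\hp\gtrsim\max\{m^{-\beta+\epsilon'},n^{-1/(d+2)}\}$ for some $\epsilon'>0$,
and that $\hp<h=\hr\to0$. For $s\in\{3,4\}$ and every $\epsilon>0$,
\[
\mse=O_P\biggl(h^4+\frac{1}{m^{2\beta}h^{2s-4+2\epsilon}}+\frac{1}{nh^d}\biggr).
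\]
If $h\asymp\max\{n^{-1/(d+4)},m^{-\beta/(s+\epsilon)}\}$, the right-hand side is
$O_P\{n^{-4/(d+4)}+m^{-4\beta/(s+\epsilon)}\}$.
\end{corollary}

We add three comments. First, Theorem~\ref{thm:main} needs no ordering of the
two bandwidths, nor the conditions $m^\beta h^{5/3+\epsilon}\to\infty$ and
$m^\beta h^{3+\epsilon}\to\infty$ of the original statements. The rate
$n^{-4/(d+4)}$ is reached once $m\gtrsim n^{(2+\epsilon)/\{\beta(d+4)\}}$,
whereas the earlier thresholds have $3+\epsilon$ and $4+\epsilon$ in place of
$2+\epsilon$. By Example~\ref{ex:flat}(a), the contamination term of this
estimator cannot be reduced below $m^{-2\beta}$ under (B3).

Second, for their optimized rates Lin and Yao add the choice
$\hp\asymp\max\{m^{-\beta},n^{-1/(d+2)}\}$ to their standing hypothesis
$\hp\gtrsim m^{-\beta+\epsilon'}$. Corollary~\ref{cor:LY} covers every bandwidth
that satisfies the standing hypothesis. The added choice cannot replace that
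hypothesis, because for $\hp\asymp m^{-\beta}$ the neighborhood in Step II may
be empty; see Example~\ref{ex:flat}(b).

Third, we neither use nor recover the bound
$\|\Pi^\perp\hat\varphi_k\|=O_P(\hp)$ of their Theorem~1(b) over its full range
of bandwidths. Example~\ref{ex:flat}(c) shows that it can fail under (B3). The
regression rates hold nonetheless, since they require only \eqref{eq:trans}.

\appendix
\section{Proofs}

\subsection{Auxiliary Results}

Positive constants $c$ and $C$ may change from line to line and do not depend on
$n$ or $x$. We take $n$ large. Let $v\in\T$ be the gradient of $g$ at $x$, so
that $\|v\|\leq C$, and put
\[
R_i=\bigl|g(X_i)-g(x)-\ip{v}{\hat X_i-x}\bigr|+\|\Pi^\perp(\hat X_i-x)\| .
\]
Let $b$ be an admissible bandwidth; it will be $\hp$ in one proof and $\hr$ in
the other. Decreasing $\epsilon$ strengthens the error bounds, so we prove them
for $0<\epsilon<\gamma$. Define
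\begin{gather*}
\tau=m^{-\beta}b^{-\epsilon}=o(b),\qquad U_i=(\hat X_i-x)/b,\\
I=\{i:\|U_i\|\leq1\},\qquad A=\{i:r_1\leq\|U_i\|\leq r_2\}.
\end{gather*}
The two estimates on which everything rests are proved in
Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:upper}
We have $|I|=O_P(nb^d)$ and $\sum_{i\in I}R_i=O_P\{nb^d(b^2+\tau)\}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
With probability tending to one,
\[
\sum_{i\in A}(a+\ip{\varphi}{U_i})^2\geq c\,nb^d(a^2+\|\varphi\|^2)
\]
simultaneously for all $a\in\mathbb{R}$ and all $\varphi\in\Ltwo(D)$ with
$\|\Pi\varphi\|\geq\|\varphi\|/2$.
\end{lemma}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
Take $b=\hp$ and work on the event of Lemma~\ref{lem:lower}. The set
$N=\{i:\|U_i\|<1\}$ satisfies $\emptyset\neq A\subset N\subset I$. Let $\bar U$
be the mean of the $U_i$ over $N$. The local covariance operator is a positive
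multiple of
\[
S\varphi=\sum_{i\in N}\ip{\varphi}{U_i-\bar U}\,(U_i-\bar U)
=\sum_{i\in N}\ip{\varphi}{U_i-\bar U}\,U_i .
\]
Denote the eigenvalues of $S$ by $\lambda_1\geq\lambda_2\geq\cdots$. For
$\varphi\in\T$, Lemma~\ref{lem:lower} with $a=-\ip{\varphi}{\bar U}$ gives
$\ip{S\varphi}{\varphi}\geq cnb^d\|\varphi\|^2$. Since $\dim\T=d$, the min--max
principle yields $\lambda_d\geq cnb^d$.

Now apply $\Pi^\perp$ to $\lambda_k\hat\varphi_k=S\hat\varphi_k$. As
$|\ip{\hat\varphi_k}{U_i-\bar U}|\leq2$ and $\|\Pi^\perp U_i\|\leq R_i/b$,
Lemma~\ref{lem:upper} gives, for $k\leq d$,
\[
\|\Pi^\perp\hat\varphi_k\|\leq\frac{2}{b\lambda_d}\sum_{i\in I}R_i
=O_P(b+\tau/b)=o_P(1).
\]
This is the first claim. It implies \eqref{eq:trans}, because
$\|\Pi^\perp\varphi\|\leq d^{1/2}\|\varphi\|\max_k\|\Pi^\perp\hat\varphi_k\|$
for $\varphi\in\hat\T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
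Take $b=h=\hr$. Work on the event that \eqref{eq:trans} and the conclusion of
Lemma~\ref{lem:lower} both hold. It is determined by $\mathscr{X}$ and has
probability tending to one. Put
\[
K_i=K(\|U_i\|),\qquad
Z_i=(1,\ip{\hat\varphi_1}{U_i},\ldots,\ip{\hat\varphi_d}{U_i})^T,\qquad
G=\sum_{i=1}^nK_iZ_iZ_i^T .
\]
By \eqref{eq:trans}, Lemma~\ref{lem:lower} applies to every $\varphi\in\hat\T$.
Since $K_i\geq c$ for $i\in A$, the least eigenvalue of $G$ is at least $cnh^d$.
Hence $\hat g(x)=\sum_iw_iY_i$ with $w_i=K_ie_1^TG^{-1}Z_i$ and
$e_1=(1,0,\ldots,0)^T$. The weights vanish outside $I$, and
$\sum_iw_iZ_i=e_1$. As $Z_i^TZ_i\leq2$ for $i\in I$, we have
\begin{equation}\label{eq:weights}
|w_i|\leq\frac{C}{nh^d},\qquad\sum_{i\in I}w_i=1,\qquad
\sum_{i\in I}w_i\ip{\varphi}{\hat X_i-x}=0\quad(\varphi\in\hat\T).
\end{equation}
By Lemma~\ref{lem:upper}, the conditional variance of $\hat g(x)$ is
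\[
E(\varepsilon^2)\sum_{i\in I}w_i^2\leq C|I|(nh^d)^{-2}=O_P\{(nh^d)^{-1}\}.
\]

For the bias, we lift the gradient. By \eqref{eq:trans}, $\Pi$ maps $\hat\T$
injectively into $\T$, and hence onto $\T$, as the dimensions agree. So there is
$\hat v\in\hat\T$ with $\Pi\hat v=v$ and $\|\hat v\|\leq2\|v\|$. Since
$\ip{\hat v}{y}=\ip{v}{y}+\ip{\hat v}{\Pi^\perp y}$ for every $y$,
\[
\bigl|g(X_i)-g(x)-\ip{\hat v}{\hat X_i-x}\bigr|\leq(1+2\|v\|)R_i .
\]
By \eqref{eq:weights} and Lemma~\ref{lem:upper}, the absolute conditional bias
is therefore
\[
\biggl|\sum_{i\in I}w_i\bigl\{g(X_i)-g(x)-\ip{\hat v}{\hat X_i-x}\bigr\}\biggr|
\leq\frac{C}{nh^d}\sum_{i\in I}R_i=O_P(h^2+m^{-\beta}h^{-\epsilon}).
\]
Adding its square to the variance proves \eqref{eq:main}. For the stated choice
of $h$, each term in \eqref{eq:main} is $O(h^4)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LY}]
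Since $\hp\to0$, necessarily $\epsilon'<\beta$. Each of the two bandwidths $b$
satisfies $m^{-\beta}\lesssim b^{\beta/(\beta-\epsilon')}$ and
$nb^d\gtrsim b^{-2}\to\infty$, so both are admissible. The first bound follows
from \eqref{eq:main}, as $h^{2s-4}\leq1$. For the stated choice of $h$ we have
$m^{-\beta}\lesssim h^{s+\epsilon}$ and $n^{-1}\lesssim h^{d+4}$, so each of its
terms is $O(h^4)$.
\end{proof}

\subsection{Technical Lemmas}\label{sec:lemmas}

We first record the standard properties of a chart centered at $x$. Here $\vol$
is Lebesgue measure on $\T$.

\begin{lemma}\label{lem:chart}
There are a set $\Omega\subset\T$, an injective map $\psi:\Omega\to\M$ and a
unit vector $\omega\in\T$ such that
\begin{enumerate}
\item[\textup{(a)}]
$\|\psi(t)-x-t\|+|g\{\psi(t)\}-g(x)-\ip{v}{t}|\leq C\|t\|^2$ for $t\in\Omega$;
\item[\textup{(b)}] every $y\in\M$ with $\|y-x\|\leq c$ equals $\psi(t)$ for
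some $t$ with $\|t\|\leq2\|y-x\|$;
\item[\textup{(c)}] $c\,\vol(F)\leq\pr\{X\in\psi(F)\}\leq C\,\vol(F)$ for Borel
sets $F\subset\Omega$;
\item[\textup{(d)}] for $0<\ell\leq c$, the ball in $\T$ with center
$\ell\omega$ and radius $c\ell$ lies in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Locally, $\M$ is parametrized by smooth embeddings $\Phi$ of relatively open
subsets of the orthant $Q=[0,\infty)^d$ onto open subsets of $\M$. Finitely many
sets $\Phi(V)$, with $V$ compact, cover the possible values of $x$. For
$x=\Phi(z)$ with $z\in V$, let $L:\mathbb{R}^d\to\T$ be the differential of
$\Phi$ at $z$, and put
\[
\Omega=\{t\in\T:\|t\|\leq\rho,\ z+L^{-1}t\in Q\},\qquad
\psi(t)=\Phi(z+L^{-1}t).
\]
By compactness, the following hold uniformly in $x$ for a small fixed $\rho>0$.
The maps $L$ and $L^{-1}$ are bounded, and $\psi$ is defined on the convex set
$\Omega$. The second derivatives of $\psi$ and $g\circ\psi$ are bounded, and the
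Jacobian of $\psi$ is bounded away from zero and infinity. The image
$\psi(\Omega)$ contains all points of $\M$ within a fixed distance of $x$.

Since $\psi(0)=x$ and the differential of $\psi$ at $0$ is the identity,
Taylor's formula gives (a). If $C\rho\leq1/2$, then (a) gives
$\|t\|\leq2\|\psi(t)-x\|$, and (b) follows. A change of variables and (B1) give
(c). Finally, $\Omega$ contains every $t\in LQ$ with $\|t\|\leq\rho$, and $Q$
contains the unit ball about $(1,\ldots,1)^T$. This gives (d), with $\omega$ the
direction of $L(1,\ldots,1)^T$.
\end{proof}

Write $\delta_i=\|\hat X_i-X_i\|$. Assumption (B3) is used only through Markov's
inequality, which for $p\geq\max\{1,(2d+4)/\epsilon\}$ gives
\begin{equation}\label{eq:tail}
\pr(\delta_i>\tau)\leq C_p^p\,b^{p\epsilon}\leq Cb^{2d+4}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Suppose that $i\in I$ and $\delta_i\leq\tau$. Then $\|X_i-x\|\leq2b$, so
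$X_i=\psi(t)$ with $\|t\|\leq4b$, by Lemma~\ref{lem:chart}(b). This has
probability at most $Cb^d$, by part (c). By part (a),
\[
\|\hat X_i-x-t\|\leq Cb^2+\tau,\qquad|g(X_i)-g(x)-\ip{v}{t}|\leq Cb^2 ,
\]
and since $\Pi^\perp t=0$, it follows that $R_i\leq C(b^2+\tau)$. For the
remaining $i\in I$, use the crude bound $R_i\leq C+|g(X_i)|$. By \eqref{eq:tail}
and the Cauchy--Schwarz inequality, $\pr(i\in I)\leq Cb^d$ and
\[
E(R_i1_{\{i\in I\}})\leq Cb^d(b^2+\tau)+C\{\pr(\delta_i>\tau)\}^{1/2}
\leq Cb^d(b^2+\tau).
\]
Summing over $i$ and applying Markov's inequality proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put $r=(r_1+r_2)/2$. By Lemma~\ref{lem:chart}(d), there is a fixed radius
$0<r_0\leq(r_2-r_1)/4$ such that the ball $B\subset\T$ with center $r\omega$ and
radius $r_0$ satisfies $bB\subset\Omega$. Let $J$ be the set of $i$ such that
$\delta_i\leq\tau$ and $X_i=\psi(bu_i)$ for some $u_i\in B$. By
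Lemma~\ref{lem:chart}(a),
\begin{equation}\label{eq:close}
\|U_i-u_i\|\leq Cb+\tau/b=o(1)\qquad(i\in J),
\end{equation}
and so $J\subset A$.

Identify $\T$ with $\mathbb{R}^d$ isometrically, and consider the matrix
$H=\sum_{i\in J}(1,u_i^T)^T(1,u_i^T)$. For $a\in\mathbb{R}$ and $t\in\T$,
\[
\int_B(a+\ip{t}{u})^2\,du
=\vol(B)\biggl\{(a+r\ip{t}{\omega})^2+\frac{r_0^2\|t\|^2}{d+2}\biggr\}
\geq c(a^2+\|t\|^2).
\]
By Lemma~\ref{lem:chart}(c) and \eqref{eq:tail}, the least eigenvalue of $E(H)$
is therefore at least $n(cb^d-Cb^{2d+4})$. Each entry of $H$ is a sum of $n$
independent terms that are bounded by one and are nonzero with probability at
most $Cb^d$. Its variance is thus at most $Cnb^d$. Since $nb^d\to\infty$,
Chebyshev's inequality shows that, with probability tending to one, the least
eigenvalue of $H$ is at least $cnb^d$ and $|J|=H_{11}\leq Cnb^d$.

On this event, let $a\in\mathbb{R}$ and $\varphi\in\Ltwo(D)$ be arbitrary. Using
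$\ip{\varphi}{u_i}=\ip{\Pi\varphi}{u_i}$, the inequality
$(y+z)^2\geq y^2/2-z^2$ and \eqref{eq:close}, we get
\begin{align*}
\sum_{i\in A}(a+\ip{\varphi}{U_i})^2
&\geq\frac12\sum_{i\in J}(a+\ip{\Pi\varphi}{u_i})^2-o(1)\,|J|\,\|\varphi\|^2\\
&\geq nb^d\bigl\{c(a^2+\|\Pi\varphi\|^2)-o(1)\|\varphi\|^2\bigr\},
\end{align*}
where $o(1)$ is deterministic and does not depend on $(a,\varphi)$. If
$\|\Pi\varphi\|\geq\|\varphi\|/2$, the last term is absorbed, and the lemma
follows.
\end{proof}

\subsection{Examples and the Intrinsic Dimension}

The proofs above do not depend on this subsection.

\begin{example}\label{ex:flat}
Let $\phi_1$ and $\phi_2$ be orthonormal, let $X=t\phi_1$ with $t$ uniform on
$[-1,1]$, and take $g(t\phi_1)=t$, $x=0$ and $m\to\infty$. Each contamination
below satisfies (B3), also in the conditional form of Lin and Yao.

(a) Let $\hat X=X+m^{-\beta}\phi_1$. Then $\hat\T=\T$ and
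$g(X_i)=\ip{\phi_1}{\hat X_i}-m^{-\beta}$. By \eqref{eq:weights}, the
conditional bias is exactly $-m^{-\beta}$.

(b) Let $\hat X=X+m^{-\beta}\log(1/|t|)\phi_2$. For any fixed $C$, the
inequality $\|\hat X\|\leq Cm^{-\beta}$ requires both $|t|\leq Cm^{-\beta}$ and
$|t|\geq e^{-C}$. The neighborhood in Step II is thus eventually empty whenever
$\hp\asymp m^{-\beta}$.

(c) Let $\hat X=X+m^{-\beta}\,\mathrm{sign}(t)\phi_2$, and let $b=\hp$ be
admissible. Within the neighborhood, $t$ is uniform on a symmetric interval of
half-length $(b^2-m^{-2\beta})^{1/2}\sim b$. By the law of large numbers, the
local variances along $\phi_1$ and $\phi_2$ are $b^2/3$ and $m^{-2\beta}$, and
the covariance is $bm^{-\beta}/2$, each up to a factor $1+o_P(1)$.
Diagonalizing this $2\times2$ matrix gives
$\|\Pi^\perp\hat\varphi_1\|=\{3/2+o_P(1)\}m^{-\beta}/b$. For $b=m^{-3\beta/4}$
and $n\geq b^{-3}$, this is not $O_P(b)$.
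\end{example}

\begin{remark}\label{rem:dim}
In the proof of Theorem~\ref{thm:tangent} we found $\lambda_d\geq cnb^d$.
Lemma~\ref{lem:upper} and the min--max principle also give
$\lambda_1\leq|I|=O_P(nb^d)$ and
\[
\lambda_{d+1}\leq\sum_{i\in N}\|\Pi^\perp U_i\|^2\leq\sum_{i\in I}R_i/b
=O_P\{nb^d(b+b^{\gamma-\epsilon})\}.
\]
Hence, for admissible $b=\hp$, the number of eigenvalues that exceed
$\lambda_1/\log(1/b)$ equals $d$ with probability tending to one.
Theorem~\ref{thm:main} remains true when this number is used in place of $d$.
\end{remark}

\end{document}
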